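\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathsf{E}}
\def\tp{^{\top}}
\def\est{\widehat\theta}

\begin{document}

\begin{center}
  {\Large\bf The cost of multiple linear covariate structures\\ for high dimensional Lasso}\\[1em]
  Short title: Lasso and the number of linear structures\\[1em]
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Suppose a loss depends on $k$ linear combinations of the same covariates, each with at most $S$ nonzero coefficients. Chi's bound on the squared error of the Lasso in this setting grows like $k^2S$ rather than $kS$. We show that the extra factor $k$ is real. It occurs for Gaussian responses with a nearly isometric design and nearly white noise, and no sign invariant convex penalty avoids the order $k^2S$. For ordinary multivariate regression with a known precision matrix within $\delta$ of the identity, the worst case dependence of the Lasso on $k$ is $k^2/(\ln k)^{4\log_2(1/\delta)+O(1)}$, even with oracle tuning. We also remove a condition number from Chi's bound, and show that under his conditions a refitting step attains the order $kS$.
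\end{abstract}

\section{Introduction}

In many regression models, a response $Y_i$ depends on a high dimensional covariate $X_i\in\R^m$ through several linear combinations. The total loss and the Lasso estimator are then
\begin{align}\label{eq:lasso}
  L(u)=\sum_{i\le N}\gamma_i(X_i\tp u_1,\ldots,X_i\tp u_k,Y_i),\qquad
  \est=\mathop{\arg\min}_{u\in D}\Big\{L(u)+\lambda\sum_{j\le k}\|u_j\|_1\Big\}.
\end{align}
If each true parameter $\theta_j$ has at most $S$ nonzero coordinates and $k\le m$, one expects a squared error of order $kS\ln m/N$, as for $k$ ordinary sparse regressions \cite{BRT}.

Chi \cite[Theorem 4.1]{Chi} analyzed \eqref{eq:lasso} under a restricted eigenvalue condition of order $2S$, quadratic growth of the expected loss, and local stochastic Lipschitz continuity. For $k>1$ his bound on $\|\est-\theta\|_2^2$ has the order
\begin{align}\label{eq:chi}
  L_N^2S\,(k+k^2\sigma^2/\kappa^2).
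\end{align}
Here $L_N^2$ is typically of order $\ln(km)/N$, $\kappa$ is the restricted eigenvalue, and $\sigma$ is the largest $S$-sparse singular value of the normalized design. The second term appears because the error of an individual $\est_j$ may leave the cone on which the eigenvalue condition is imposed. We ask whether this term is an artifact of the proof. Can the errors of $k$ linear structures really accumulate in a few of them?

To our knowledge, this question has not been considered. Later work on multivariate contraction \cite{vdG,Maurer} concerns the stochastic Lipschitz coefficient, that is, the factor $L_N$. The general theory of penalized estimation \cite{NRWY} gives the order $kS$, but it assumes an eigenvalue condition for the total sparsity $kS$. The closest results are on sparsity in levels in compressed sensing. Bastounis and Hansen \cite{BH} showed that, for general sensing matrices, both the isometry constant required by $\ell_1$ minimization and the resulting $\ell_2$ bounds must deteriorate with the number of levels. Other convex regularizers for that model are studied in \cite{TGV}, and thresholding algorithms that avoid the deterioration in \cite{ABK}. Our setting is more rigid. The Hessian of the loss will lie between $1-\delta$ and $1+\delta$ times a block diagonal matrix with $k$ identical blocks, so noiseless $\ell_1$ recovery is exact.

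There are also several lower bounds for the Lasso and other convex penalties \cite{LPGT,Bellec,CM,ZWJ,PM}. The polynomial gaps in \cite{ZWJ,PM} come from designs with small restricted eigenvalues or very unequal column norms. Our designs are nearly isometric on sparse vectors, and the gap is caused by the number of linear structures.

Section \ref{sec:general} deals with general losses. With Chi's tuning parameter doubled, we replace \eqref{eq:chi} by $L_N^2Sk^2$. We then show that refitting each $\est_j$ gives $L_N^2Sk$ under the same conditions.

Section \ref{sec:convex} shows that the order $k^2S\ln m/N$ is attained by the Lasso for Gaussian responses whose known covariances are close to the identity and vary with $i$. In the same model, every convex penalty that depends only on the absolute values of the coefficients has worst case squared error of order at least $k^2S/N$. This holds even if the penalty is tailored to the design.

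Section \ref{sec:common} treats multivariate linear regression with one known precision matrix $\Omega$. In this case \eqref{eq:lasso} is the coefficient step of the method in \cite{RLZ}. For $\|\Omega-I\|\le\delta$, we show that the worst case squared error is
\[
  \frac{k^2}{(\ln k)^{4\log_2(1/\delta)+O(1)}}\cdot\frac{S\ln m}{N}.
\]
Thus the Lasso based on the correct likelihood can be worse, by a factor $k^{1-o(1)}$, than $k$ separate Lassos that ignore the correlation. Three auxiliary lemmas are proved in the Appendix.

\subsection{Notation}

A parameter $u=(u_1,\ldots,u_k)$ is regarded both as an $m\times k$ matrix and as a vector of length $km$. We call $u_j$ its $j$th block and write $u_{jh}$ for the coordinates of $u_j$. Standard basis vectors are denoted by $e_j$, so $e_j\otimes v$ has $j$th block $v$ and all other blocks zero. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the operator norm. The map $\pi_J$ sets the coordinates outside $J$ to zero.

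Let $X$ have rows $X_i\tp$. For $v\in\R^m$ and a parameter $u$, put
\[
  \|v\|_X=\|Xv\|_2/\sqrt N,\qquad \|u\|_X^2=\sum_{j\le k}\|u_j\|_X^2 .
\]
For an integer $S\ge1$, let $\Theta_S$ be the set of parameters with at most $S$ nonzero coordinates in each block. We always write $\Delta=\est-\theta$. Minimizers need not be unique, and the bounds apply to all of them.

\section{Error bounds for general losses}\label{sec:general}

Let $X_1,\ldots,X_N$ be fixed and $\theta\in D\cap\Theta_S$, and suppose the minimum in \eqref{eq:lasso} is attained. The following are the conditions of \cite[Theorem 4.1]{Chi}, with the second one summed over $i$.

\begin{assumption}\label{a:chi}
  There are $K>1$, $q\in(0,1)$ and $\kappa,C_\gamma,M_q>0$ such that
  \begin{itemize}
  \item[1)] $\|v\|_X\ge\kappa\|\pi_Jv\|_2$ whenever $|J|\le2S$ and $\|\pi_{J^c}v\|_1\le K\|\pi_Jv\|_1$;
  \item[2)] $\E L(u)-\E L(\theta)\ge C_\gamma N\|u-\theta\|_X^2$ for all $u\in D$;
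  \item[3)] with probability at least $1-q$, for all $u\in D$,
  \[
    |L(u)-L(\theta)-\E[L(u)-L(\theta)]|\le M_q\|u-\theta\|_1 .
  \]
  \end{itemize}
\end{assumption}

\begin{theorem}\label{thm:upper}
  Under Assumption \ref{a:chi}, let
  \[
    \lambda=\frac{2(K+1)M_q}{K-1},\qquad L_N=\frac{2M_qK}{N\kappa^2C_\gamma(K-1)}.
  \]
  Then on the event in Condition 3),
  \[
    \|\est-\theta\|_X\le2\kappa L_N\sqrt{kS},\qquad
    \|\est-\theta\|_2\le\frac{6K}{K-1}\,L_Nk\sqrt S .
  \]
\end{theorem}

The first bound has the expected order, which suggests decoding each $\theta_j$ again from $X\est_j$. Since we do not know how the prediction error is divided among the blocks, we use Lepski's method \cite{Lepski}. For $l=0,1,\ldots$, let $t_l=2^lL_N$ and
\[
  w_j^l=\arg\min\{\|w\|_1:\ w\in\R^m,\ \|w-\est_j\|_X\le\kappa t_l\}.
\]
Let $\widetilde\theta_j=w_j^l$ for the smallest $l$ such that $\|w_j^l-w_j^{l'}\|_2\le6t_{l'}$ for all $l'>l$. Because $w_j^l=0$ for large $l$, this involves finitely many convex programs.

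\begin{theorem}\label{thm:refit}
  In the setting of Theorem \ref{thm:upper} and on the same event,
  \[
    \|\widetilde\theta-\theta\|_2\le38L_N\sqrt{kS}.
  \]
\end{theorem}

\subsection{Proofs}

Put $d_J(v)=\|\pi_Jv\|_1-\|\pi_{J^c}v\|_1/K$ and
\[
  \tau=\sup\{\kappa\,d_A(w)/\|w\|_X:\ |A|\le S,\ d_A(w)>0\}.
\]
By Condition 1) and the Cauchy--Schwarz inequality, $0<\tau\le\sqrt S$. As in \cite{Chi}, we bring a vector into the cone by adding another one to it. The constant $\sigma$ disappears because we add a vector that nearly attains $\tau$.

\begin{lemma}\label{l:cone}
  For all $v\in\R^m$, $\|v\|_2\le\|v\|_X/\kappa+2\|v\|_1/\tau$.
\end{lemma}

\begin{proof}
  Let $B$ index the $S$ largest $|v_h|$. Take $w$ and $A$ with $|A|\le S$ and $d_A(w)=1$, and set $J=A\cup B$ and $v^\pm=v\pm\|v\|_1w$. The function $d_J$ is $1$-Lipschitz in the $\ell_1$ norm and $d_J\ge d_A$. Hence $d_J(v^\pm)\ge0$, and Condition 1) gives
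  \[
    \|\pi_Bv\|_2\le\tfrac12(\|\pi_Jv^+\|_2+\|\pi_Jv^-\|_2)\le(\|v\|_X+\|v\|_1\|w\|_X)/\kappa .
  \]
  The infimum of $\|w\|_X/\kappa$ over such $w$ and $A$ is $1/\tau$. Finally, $\|\pi_{B^c}v\|_2\le\|v\|_1/\sqrt S\le\|v\|_1/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
  Let $A_j$ be the support of $\theta_j$. Conditions 2) and 3) and the optimality of $\est$ give
  \[
    C_\gamma N\|\Delta\|_X^2\le M_q\|\Delta\|_1+\lambda\sum_j(\|\pi_{A_j}\Delta_j\|_1-\|\pi_{A_j^c}\Delta_j\|_1).
  \]
  Add $M_q\|\Delta\|_1$ to both sides and note that $\lambda+2M_q=K(\lambda-2M_q)=4KM_q/(K-1)$. With $x=\|\Delta\|_X/\kappa$, division by $C_\gamma N\kappa^2$ yields
  \[
    x^2+\frac{(K-1)L_N}{2K}\|\Delta\|_1\le2L_N\sum_jd_{A_j}(\Delta_j)\le2L_N\tau\sqrt k\,x .
  \]
  Therefore $x\le2L_N\tau\sqrt k$ and $\|\Delta\|_1\le2KL_N\tau^2k/(K-1)$. By Lemma \ref{l:cone}, applied to each block,
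  \[
    \|\Delta\|_2\le x+2\|\Delta\|_1/\tau\le6KL_N\tau k/(K-1).
  \]
  Both claims now follow from $\tau\le\sqrt S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:refit}]
  Fix $j$ and let $l^*$ be the smallest $l$ with $\kappa t_l\ge\|\Delta_j\|_X$. For $l\ge l^*$, $\theta_j$ is feasible in the program for $w_j^l$. Hence $v=w_j^l-\theta_j$ satisfies $\|v\|_X\le2\kappa t_l$ and $\|\pi_{A_j^c}v\|_1\le\|\pi_{A_j}v\|_1$. The last inequality remains true with $A_j$ replaced by the index set $B$ of the $S$ largest $|v_h|$. Consequently
  \[
    \|\pi_{B^c}v\|_2^2\le\|\pi_Bv\|_1^2/S\le\|\pi_Bv\|_2^2\le4t_l^2,
  \]
  and so $\|v\|_2\le3t_l$. It follows that the selected index is at most $l^*$ and that $\|\widetilde\theta_j-\theta_j\|_2\le9t_{l^*}$. Since $t_{l^*}\le\max(L_N,2\|\Delta_j\|_X/\kappa)$, summing over $j$ gives $\|\widetilde\theta-\theta\|_2^2\le81(k+16kS)L_N^2\le38^2kSL_N^2$.
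\end{proof}

\section{Lower bound for convex penalties}\label{sec:convex}

From now on, $Y_1,\ldots,Y_N\in\R^k$ are independent, with known precision matrices $\Omega_i$, and
\[
  Y_i\sim\mathcal N(\theta\tp X_i,\Omega_i^{-1}),\qquad
  \gamma_i(t,y)=\tfrac12(y-t)\tp\Omega_i(y-t),\qquad D=\R^{km}.
\]
Fix $\delta\in(0,1/8]$. The positive constants $c,C,k_0$ depend only on $\delta$ and may change from line to line, and $C_0$ is an absolute constant.

\begin{assumption}\label{a:gauss}
  For all $i\le N$ and $v\in\R^m$,
  \begin{align}\label{eq:iso}
    \|\Omega_i-I\|\le\delta,\qquad
    \big|\,\|v\|_X-\|v\|_2\big|\le\delta\|v\|_1/\sqrt S .
  \end{align}
\end{assumption}

In particular, $X/\sqrt N$ changes the length of an $S$-sparse vector by a factor between $1-\delta$ and $1+\delta$. Assumption \ref{a:gauss} implies Assumption \ref{a:chi} with
\begin{align}\label{eq:constants}
  K=3,\quad\kappa=1/4,\quad C_\gamma=7/16,\quad M_q=2\sqrt{N\ln(2km/q)}.
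\end{align}
Indeed, $\|v\|_1\le4\sqrt{2S}\|\pi_Jv\|_2$ on the cone in Condition 1). The fluctuation in Condition 3) is linear in $u-\theta$, with Gaussian coefficients of variance at most $2N$.

Hence Theorem \ref{thm:upper} bounds the squared error of the Lasso by $Ck^2S\ln(2km/q)/N$, while the refitted estimator has squared error at most
\begin{align}\label{eq:benchmark}
  CkS\ln(2km/q)/N .
\end{align}
Separate least squares Lassos for the $k$ responses also attain \eqref{eq:benchmark}, by Theorem \ref{thm:upper} applied to each response with $q/k$ in place of $q$.

Call $\rho:\R^{km}\to\R$ sign invariant if it depends only on the absolute values of the coordinates. Convex examples are the weighted Lasso, elastic net, group Lasso, sparse group Lasso and sorted $\ell_1$ penalties.

\begin{theorem}\label{thm:convex}
  Let $k\ge k_0$, $S\ge1$, $m\ge(kS)^{C_0}$ and $N\ge2m$. There are $X,\Omega_1,\ldots,\Omega_N$ satisfying Assumption \ref{a:gauss} with the following property. For every sign invariant convex $\rho:\R^{km}\to\R$ there is $\theta\in\Theta_S$ such that, with probability at least $1/2$, every minimizer $\est$ of $L+\rho$ satisfies
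  \[
    \|\est-\theta\|_2^2\ge ck^2S/N .
  \]
  If $\rho=\lambda\|\cdot\|_1$ with any $\lambda\ge0$, the right hand side can be replaced by $ck^2S\ln m/N$.
\end{theorem}

The penalty is nonrandom, but it may depend on $X$, the $\Omega_i$ and $S$. For the Lasso, the bound matches Theorem \ref{thm:upper} up to a constant. For general $\rho$ and $m$ polynomial in $kS$, it exceeds \eqref{eq:benchmark} by a factor of order $k/\ln(kS)$. We do not know whether sign invariance can be dropped.

Three remarks apply both to this result and to the lower bound in Section \ref{sec:common}. First, the bounds are worst case statements about designs, and we have not optimized $c$, $k_0$ or $C_0$. Second, they remain valid for a compact $D$ containing a large enough ball around $\theta$, since an interior minimizer of a convex objective is a global one. Third, $N\ge2m$ is only a convenience. One may append to $X/\sqrt N$, on new rows, any number of unit columns whose inner products are at most $\delta^2/S$ in absolute value. This preserves \eqref{eq:iso} and the proofs, with $\ln m$ referring to the original $m$, and gives examples with many more covariates than observations.

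\subsection{Preliminaries}

In all remaining proofs we replace $X$, $u$, $\lambda$ by $X/\sqrt N$, $\sqrt Nu$, $\lambda/\sqrt N$. This multiplies squared errors by $N$ and makes $\|v\|_X=\|Xv\|_2$. We take $C_0=2048$ and $k$ large. We have
\[
  L(\theta+\Delta)-L(\theta)=\tfrac12\langle\Delta,Q\Delta\rangle-\langle\xi,\Delta\rangle,\qquad
  Q=\sum_i\Omega_i\otimes X_iX_i\tp,\quad\xi\sim\mathcal N(0,Q).
\]
By \eqref{eq:iso}, the diagonal entries of $Q$ lie in $[1/2,2]$. The point $\theta+\Delta$ minimizes $L+\rho$ if and only if
\begin{align}\label{eq:kkt}
  \xi-Q\Delta\in\partial\rho(\theta+\Delta).
\end{align}

Each construction below specifies a \emph{core} with at most $m/2$ covariates and at most $m$ observations. We \emph{complete} it by adding one observation with $X_i=e_h$ for each remaining covariate $h$, and then observations with $X_i=0$ until there are $N$. The added observations share one precision matrix within $\delta$ of $I$. The design inequality in \eqref{eq:iso} is preserved by direct sums, so completion preserves Assumption \ref{a:gauss}.

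The next two lemmas follow the division in \cite{Bellec}: a weak penalty fails because of noise, and a strong one because of its bias at large signals. Put $\lambda_0=\frac14\sqrt{\ln m}$.

\begin{lemma}\label{l:small}
  In a completed model with $m\ge(kS)^{C_0}$ and $k\ge k_0$, with probability at least $0.9$, every Lasso minimizer for every $\lambda\in[0,\lambda_0]$ has $\|\Delta\|_2^2\ge k^2S\ln m$.
\end{lemma}

\begin{lemma}\label{l:recession}
  Let $\rho:\R^{km}\to\R$ be convex and sign invariant, and $r>0$. Suppose that for each $\theta\in\Theta_S$, with probability greater than $1/2$, \eqref{eq:kkt} has a solution with $\|\Delta\|_2\le r$. Then $\rho_\infty(u)=\lim_{t\to\infty}\rho(tu)/t$ is a finite sign invariant seminorm. Every subgradient $V$ of $\rho$ satisfies $\langle V,u\rangle\le\rho_\infty(u)$ for all $u$, and
  \begin{align}\label{eq:transfer}
    \rho_\infty(\theta)\le\rho_\infty(\theta+d)+r\|Qd\|_2,\qquad\theta\in\Theta_S,\ d\in\R^{km}.
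  \end{align}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:convex}}

We construct directions $d$ with small $Qd$ that move $\ell_1$ mass from many blocks into one. Repeated use of \eqref{eq:transfer} then forces $\rho_\infty$ to be too small to suppress the noise.

\paragraph{\it Step 1. The model.}
Let $\mathcal G$ be the smallest power of the group $\mathbb Z/2\mathbb Z$ with $M:=|\mathcal G|-1\ge\delta^{-2}$. The letter $s$ ranges over the $M$ nonzero elements of $\mathcal G$. Let $n$ be the largest power of $2$ with $(M+1)n\le k$, and label $(M+1)n$ of the blocks by pairs $(a,l)$ with $a\in\mathcal G$, $l\le n$. Let $H$ be the normalized Sylvester--Hadamard matrix of order $n$. It is symmetric and orthogonal, with entries $\pm n^{-1/2}$. Define $k\times k$ matrices $H_s$ by
\[
  H_se_{(a,l)}=\sum_{l'\le n}H_{l'l}\,e_{(a+s,l')},
\]
and $H_se_j=0$ for unlabeled $j$. Each $H_s$ is symmetric with norm $1$. Put
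\[
  \varepsilon=\frac{2M(M+1)}{\delta\sqrt n},\qquad
  \beta=\frac{\delta\varepsilon}{\sqrt M},\qquad\mu=\frac1{2(M+1)} .
\]
For large $k$ we have $\varepsilon\le1$.

A \emph{cell} consists of $MS$ covariates, divided into $M$ groups of size $S$ indexed by $s$. In $\R^{MS}$, let $g_s$ be $S^{-1/2}$ times the indicator of group $s$, and let $z=M^{-1/2}\sum_sg_s$ and $P=I-zz\tp$. For each covariate $h$ in group $s$, take two observations, with covariate vectors and precision matrices
\[
  \frac1{\sqrt2}\Big(Pe_h\pm\frac{\varepsilon z}{\sqrt{MS}}\Big),\qquad I\pm\delta H_s .
\]
The Gram matrix of the cell is $P+\varepsilon^2zz\tp$. Since $|z\tp v|\le\|v\|_1/\sqrt{MS}$, \eqref{eq:iso} holds. On the cell, $Q=I\otimes P+Q'$, where
\[
  Q'=\varepsilon^2I\otimes zz\tp+\beta\sum_sH_s\otimes(Pg_sz\tp+zg_s\tp P),\qquad\|Q'\|\le C\varepsilon .
\]
The core is the direct sum of $k$ cells. Complete it with precision matrix $I$. Then $\|Q\|\le2$.

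It suffices to show that any $r$ satisfying the hypothesis of Lemma \ref{l:recession} obeys $r\ge ck\sqrt S$, and $r\ge ck\sqrt{S\ln m}$ in the case of the Lasso.

\paragraph{\it Step 2. The penalty is small on each cell.}
Fix a cell. For a labeled block $j$, let
\[
  d_j=\frac1{\beta\sqrt n}\Big(e_j\otimes z-\beta\sum_sH_se_j\otimes g_s\Big).
\]
Since $Q(e_j\otimes z)=\varepsilon^2e_j\otimes z+\beta\sum_sH_se_j\otimes Pg_s$, the terms of order $\varepsilon$ in $Qd_j$ cancel:
\[
  \beta\sqrt n\,Qd_j=\varepsilon^2e_j\otimes z-\beta Q'\sum_sH_se_j\otimes g_s .
\]
As $\beta\sqrt n=2\sqrt M(M+1)$, we obtain $\|Qd_j\|_2\le C/n$.

For $a\in\mathcal G$, let $w_a=\sum_s\sum_{l\le n}e_{(a+s,l)}\otimes g_s$. This vector belongs to $\Theta_S$ and vanishes on the blocks $(a,l)$. The sum $w=\sum_aw_a$ equals $S^{-1/2}$ at every coordinate of the cell in every labeled block. Moreover,
\[
  d_{(a,l)}=\frac\mu M\sum_se_{(a,l)}\otimes g_s-\frac1nw_a^{(l)},
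\]
where $w_a^{(l)}$ is $w_a$ with some signs changed.

Fix $a$. We choose $s_1,\ldots,s_n$ successively so that the vectors
\[
  y_l=(1-l/n)w_a+\mu\sum_{l'\le l}e_{(a,l')}\otimes g_{s_{l'}}\in\Theta_S
\]
satisfy $\rho_\infty(y_{l-1})\le\rho_\infty(y_l)+Cr/n$. Given $y_{l-1}$, let $y'$ be the same vector with $w_a$ replaced by $w_a^{(l)}$. By sign invariance and \eqref{eq:transfer},
\[
  \rho_\infty(y_{l-1})=\rho_\infty(y')\le\rho_\infty(y'+d_{(a,l)})+Cr/n .
\]
The vector $y'+d_{(a,l)}$ is the average of $M$ vectors which, up to signs, are the $M$ candidates for $y_l$. By convexity, one of the candidates has the required property.

Now $y_0=w_a$, and $0\le y_n\le\mu w$ coordinatewise. A sign invariant seminorm is nondecreasing in the absolute values of the coordinates, so $\rho_\infty(w_a)\le\mu\rho_\infty(w)+Cr$. Summing over $a$ gives $\rho_\infty(w)\le\frac12\rho_\infty(w)+Cr$, and hence
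\begin{align}\label{eq:cell}
  \rho_\infty(w)\le Cr .
\end{align}

\paragraph{\it Step 3. The noise.}
Let $J$ be the set of coordinates of all $k$ cells in the labeled blocks, so that $k^2MS/2\le|J|\le k^2MS$. By \eqref{eq:cell}, the value of $\rho_\infty$ at the indicator of $J$ is at most $Crk\sqrt S$.

The variable $\|\pi_J\xi\|_1$ has mean at least $|J|/2$. Its variance is at most $2|J|^2/k$, because the cells are independent. For large $k$ it therefore exceeds $|J|/4$ with probability at least $1/2$. Take $\theta=0$ and an outcome for which this happens and \eqref{eq:kkt} has a solution with $\|\Delta\|_2\le r$. For the subgradient $V=\xi-Q\Delta$, Lemma \ref{l:recession} and sign invariance give $\|\pi_JV\|_1\le Crk\sqrt S$. Thus
\[
  |J|/4\le\|\pi_JV\|_1+\|\pi_JQ\Delta\|_1\le Crk\sqrt S+2r\sqrt{|J|},
\]
and $r\ge ck\sqrt S$.

If $\rho=\lambda\|\cdot\|_1$, then $\rho_\infty=\rho$, and \eqref{eq:cell} gives $r\ge c\lambda k\sqrt S$. This is enough when $\lambda\ge\lambda_0$. When $\lambda<\lambda_0$, Lemma \ref{l:small} gives $r^2\ge k^2S\ln m$. \qed

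\section{Multivariate regression with a common covariance}\label{sec:common}

The construction above uses precision matrices that vary with $i$. If they are all equal, mass can be concentrated only in stages, with a loss at each stage. This changes the rate by a power of $\ln k$, whose exponent we determine up to an absolute additive constant.

\begin{theorem}\label{thm:common}
  Suppose $\Omega_1=\cdots=\Omega_N=\Omega$. Let $\nu=4\log_2(1/\delta)$, $k\ge k_0$ and $S\ge1$.
  \begin{itemize}
  \item[1)] If $m\ge(kS)^{C_0}$ and $N\ge2m$, there are $X,\Omega$ satisfying Assumption \ref{a:gauss} and $\theta\in\Theta_S$ such that, with probability at least $0.8$, every Lasso minimizer for every $\lambda\ge0$ satisfies
  \[
    \|\est-\theta\|_2^2\ge\frac{c\,k^2}{(\ln k)^{\nu+17}}\cdot\frac{S\ln m}N .
  \]
  \item[2)] Let $X,\Omega$ satisfy Assumption \ref{a:gauss}, $\theta\in\Theta_S$, $q\in(0,1)$ and $\lambda=8\sqrt{N\ln(2km/q)}$. Then, with probability at least $1-q$,
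  \[
    \|\est-\theta\|_2^2\le\frac{C\,k^2}{(\ln k)^{\nu-1}}\cdot\frac{S\ln(2km/q)}N .
  \]
  \end{itemize}
\end{theorem}

The event in part 1) is the same for all $\lambda$. The lower bound therefore covers cross validation, and even a choice of $\lambda$ that uses $\theta$.

\subsection{Proof of the lower bound}

We arrange the blocks in about $\log_2\ln k$ levels, each with about the square root of the number of blocks in the previous one. Only level $0$ carries signal. Its shrinkage error is passed from level to level through $\Omega$. We exhibit the solution by a primal-dual construction, as in \cite{Wainwright}.

\paragraph{\it Step 1. The levels and the precision matrix.}
Put $\eta=\delta/18$ and $d_*=2(\eta\delta)^{-2}$. Let $d_{-1}=2^{a_{-1}}$ be the largest power of $2$ not exceeding $k/4$. For $n\ge0$, define
\[
  a_n=\lceil a_{n-1}/2\rceil,\qquad d_n=2^{a_n},\qquad g_n=1+d_{n-1}/d_n .
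\]
Then $d_n/2<g_n\le2d_n$ and $d_{n-1}\le d_n^2$. Let $T$ be the last index with $d_T\ge d_*$. For large $k$ we have $T\ge1$. Using also $a_n-1\le(a_{n-1}-1)/2$, we get
\begin{align}\label{eq:sizes}
  2^T\le\ln k,\qquad d_{T-1}\le d_*^4,\qquad\eta\sqrt{g_n}\ge1/\delta\quad(0\le n\le T).
\end{align}
For $0\le n\le T$, level $n$ consists of $g_nd_n=d_{n-1}+d_n$ blocks, labeled $(n,a,l)$ with $a\le d_n$ and $l\le g_n$. This uses at most $3d_{-1}\le k$ blocks.

Take mutually orthogonal spaces $V_0,\ldots,V_T$, where $V_n$ has an orthonormal basis $b^n_1,\ldots,b^n_{d_n}$. For $j=(n,a,l)$, write $b_j=b_a^n$.

\begin{lemma}\label{l:frame}
  For $1\le n\le T$ there are vectors $y_j\in V_{n-1}$, indexed by the blocks of level $n$, such that $\sum_jy_jy_j\tp$ is the identity on $V_{n-1}$ and
  \[
    \sum_{l\le g_n}y_{(n,a,l)}=0,\qquad
    \langle y_j,y_{j'}\rangle=\mathbf1\{j=j'\}-\frac{\mathbf1\{b_j=b_{j'}\}}{g_n},\qquad
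    |\langle y_j,b^{n-1}_{a'}\rangle|\le\frac2{\sqrt{d_{n-1}}}
  \]
  for all $a\le d_n$, $a'\le d_{n-1}$ and $j,j'$ in level $n$.
\end{lemma}

Set $y_j=0$ in level $0$, and $\phi_j=y_j+b_j$ in all levels. Let $B_{jj'}=\langle y_j,b_{j'}\rangle/\sqrt{g_{n-1}}$ for $j$ in level $n\ge1$ and $j'$ in level $n-1$, and let all other entries of the $k\times k$ matrix $B$ be zero. Between consecutive levels, $B$ is the composition of the contractions $x\mapsto\sum_{j'}x_{j'}b_{j'}/\sqrt{g_{n-1}}$ and $v\mapsto(\langle y_j,v\rangle)_j$. Hence $\|B\|\le1$, and
\[
  \Omega=I-9\eta(B+B\tp)
\]
satisfies $\|\Omega-I\|\le\delta$.

\paragraph{\it Step 2. The residuals.}
Let $s_n=1-9\eta^2$ for $n<T$ and $s_T=1$. Define
\[
  \alpha_0=\sqrt S/s_0,\qquad\alpha_n=\eta\sqrt{g_{n-1}}\,\alpha_{n-1}.
\]
By \eqref{eq:sizes}, the $\alpha_n$ increase and $\alpha_1\ge\sqrt S/\delta$. Put $F_j=\alpha_n\phi_j$ for $j$ in level $n$, put $F_j=0$ for unlabeled $j$, and let $R_j=-\sum_{j'}\Omega_{jj'}F_{j'}$. Then $R_j=0$ for unlabeled $j$. For $j$ in level $n$, Lemma \ref{l:frame} gives
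\[
  \sum_{j'}B_{jj'}\phi_{j'}=\sqrt{g_{n-1}}\,y_j\quad(n\ge1),\qquad
  \sum_{j'}B_{j'j}\phi_{j'}=b_j/\sqrt{g_n}\quad(n<T).
\]
It follows that
\[
  R_j=\alpha_n(8y_j-s_nb_j).
\]
For $n\ge1$, since $g_n\ge8$,
\[
  \tau_n:=\langle R_j,\phi_j\rangle=\alpha_n(8-8/g_n-s_n)\ge6\alpha_n ,
\]
and, since $\eta\le1/144$,
\begin{align}\label{eq:back}
  |\langle R_j,b_a^{n-1}\rangle|\le16\eta\alpha_{n-1}\sqrt{g_{n-1}/d_{n-1}}\le\alpha_{n-1}/4 .
\end{align}
We claim that for $j'$ in a level $n'\ge1$ and any $j\ne j'$,
\begin{align}\label{eq:cross}
  |\langle R_j,\phi_{j'}\rangle|\le2\alpha_{n'}\le\tau_{n'}/2 .
\end{align}
Let $j$ be in level $n$. If $n'=n$, the inner product is at most $\alpha_n(8/g_n+1)$ in absolute value. If $n'=n+1$, it is at most $\alpha_n$. If $n'=n-1$, use \eqref{eq:back}. In all other cases it is zero.

\paragraph{\it Step 3. The design.}
We specify the columns of $X$. For $a\le d_0$ and $h\le S$, take orthonormal columns $x_{a,h}$, orthogonal to $V_1,\ldots,V_T$. Realize $V_0$ in their span by setting
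\[
  b_a^0=-S^{-1/2}\sum_{h\le S}x_{a,h}.
\]
We say that block $(0,a,l)$ \emph{owns} the columns $x_{a,h}$, $h\le S$.

Let $M=\lceil4S/\delta^2\rceil$. Each block $j$ in a level $n\ge1$ owns $M$ further columns
\[
  x_{j,h}=p_{j,h}+\phi_j/\tau_n,\qquad h\le M .
\]
Here $p_{j,h}=e_h-\mathbf1/M$ lies in a new orthogonal copy of $\R^M$, one for each $j$. Let $X_0$ be the design with the terms $\phi_j/\tau_n$ omitted. Then
\[
  \|v\|_2-\frac{\|v\|_1}{\sqrt M}\le\|X_0v\|_2\le\|v\|_2,\qquad
  \|(X-X_0)v\|_2\le\frac{\sqrt2\,\|v\|_1}{6\alpha_1}\le\frac{\delta\|v\|_1}{2\sqrt S}.
\]
So \eqref{eq:iso} holds. For large $k$, this core has at most $(kS)^3$ rows and at most $(kS)^3$ parameter coordinates. Complete it with precision matrix $\Omega$. The Lasso objective separates between the core and the added covariates, so in what follows we restrict it to the core.

Let $A$ be the set of coordinates $(j,h)$ such that block $j$ owns column $h$. Define $\Delta^*$ to be zero off $A$. On $A$, let it equal $-1/s_0$ in level $0$ and $\alpha_n\tau_n/M$ in level $n\ge1$. Then $X\Delta_j^*=F_j$, so the $j$th block of $-Q\Delta^*$ is $X\tp R_j$. We have
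\[
  \langle x_{a,h},R_j\rangle=-\langle b_a^0,R_j\rangle/\sqrt S,\qquad
  \langle x_{j',h},R_j\rangle=\langle\phi_{j'},R_j\rangle/\tau_{n'}
\]
for $j'$ in level $n'\ge1$. By the choice of $\alpha_0$ and $\tau_n$, together with \eqref{eq:back} and \eqref{eq:cross},
\begin{align}\label{eq:dual}
  -Q\Delta^*=1\ \text{ on }A,\qquad|Q\Delta^*|\le1/2\ \text{ off }A,
\end{align}
coordinatewise.

\paragraph{\it Step 4. The noise.}
The submatrix $Q_{AA}$ dominates $\frac12\bigoplus_jG_j$, where $G_j$ is the Gram matrix of the columns owned by $j$. In level $0$, $G_j=I$. In level $n\ge1$,
\[
  G_j^{-1}=I-\frac{\mathbf1\mathbf1\tp}M+\frac{\tau_n^2\,\mathbf1\mathbf1\tp}{M^2\|\phi_j\|_2^2}.
\]
Its diagonal entries are at most $1+\tau_n^2/M^2\le2(\alpha_n\tau_n/M)^2$, because $\alpha_n\ge1$ and $\alpha_n\tau_n\ge6S/\delta^2\ge M$.

Thus $Q_{AA}$ is invertible. Let $\zeta=Q_{AA}^{-1}\xi_A$, extended by zero off $A$. The variance of $\zeta_{jh}$ is at most $4(\Delta^*_{jh})^2$. The vector $\xi'=\xi-Q\zeta$ is the residual of $\xi$ after regression on $\xi_A$. It vanishes on $A$, and its coordinates have variances at most $2$. By the union bound, with probability at least $1-2(kS)^3e^{-\lambda_0^2/32}\ge0.9$,
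\begin{align}\label{eq:event}
  |\zeta|\le\lambda_0|\Delta^*|/2\ \text{ on }A,\qquad|\xi'|<\lambda_0/2\ \text{ off }A .
\end{align}

Let $\theta$ equal $t=k\sqrt{S\ln m}$ on the level $0$ coordinates of $A$, and zero elsewhere. Then $\theta\in\Theta_S$. Suppose \eqref{eq:event} and the event of Lemma \ref{l:small} both hold. That lemma settles $\lambda\le\lambda_0$, so let $\lambda>\lambda_0$.

Let $\Phi(\Delta)$ be the Lasso objective with $|\theta_{jh}+\Delta_{jh}|$ replaced by $\theta_{jh}+\Delta_{jh}$ on the support of $\theta$. Put $\Delta^\lambda=\lambda\Delta^*+\zeta$. By \eqref{eq:event}, it is positive on the coordinates of $A$ in the levels $n\ge1$. By \eqref{eq:dual} and \eqref{eq:event}, the vector
\[
  \xi-Q\Delta^\lambda=\xi'-\lambda Q\Delta^*
\]
equals $\lambda$ on $A$ and is less than $\lambda$ in absolute value off $A$. Hence $\Delta^\lambda$ minimizes $\Phi$. All minimizers of $\Phi$ have the same $Q\Delta$, so they vanish off $A$. As $Q_{AA}$ is invertible, $\Delta^\lambda$ is the only one.

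A Lasso minimizer with $\|\Delta\|_2\ge t$ already satisfies the claim. One with $\|\Delta\|_2<t$ is a local minimizer of the convex function $\Phi$, so it equals $\Delta^\lambda$. Looking at a single block of level $T$, we get
\[
  \|\Delta\|_2^2\ge M\Big(\frac{\lambda\alpha_T\tau_T}{2M}\Big)^2\ge\frac{9\lambda_0^2\alpha_T^4}M .
\]
By \eqref{eq:sizes},
\[
  \alpha_T^2\ge S\eta^{2T}\frac{d_{-1}}{d_{T-1}}\ge cSk\eta^{2T},\qquad
  \eta^{4T}=(2^T)^{-4\log_2(18/\delta)}\ge(\ln k)^{-\nu-17}.
\]
Since $M\le CS$, part 1) follows. \qed

\subsection{Proof of the upper bound}

We approximate $\Delta$ by proximal gradient iterates. Each iteration reduces the prediction distance to $\Delta$ by the factor $\delta$, but it can concentrate $\ell_1$ mass only at a limited speed.

\paragraph{\it Step 1. A blockwise map.}
By \eqref{eq:constants}, $\|\xi\|_\infty\le\lambda/2$ with probability at least $1-q$. Assume this holds. For blocks and for whole parameters, write
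\[
  |v|_1=\frac{\|v\|_1}{\lambda S},\qquad|v|_X=\frac{\|v\|_X}{\lambda\sqrt S}.
\]
Let $\psi_j(v)=-\langle\xi_j,v\rangle+\lambda(\|\theta_j+v\|_1-\|\theta_j\|_1)$, a coercive convex function. If $A_j$ is the support of $\theta_j$, then $\psi_j(v)\ge\lambda\|v\|_1/2-2\lambda\|\pi_{A_j}v\|_1$. By \eqref{eq:iso}, $\|\pi_{A_j}v\|_1\le\sqrt S\|v\|_X+\delta\|v\|_1$. Therefore
\begin{align}\label{eq:psi}
  \tfrac14|v|_1-2|v|_X\le\frac{\psi_j(v)}{\lambda^2S}\le\tfrac32|v|_1 .
\end{align}
Since $\frac12\langle\Delta,Q\Delta\rangle+\sum_j\psi_j(\Delta_j)\le0$, we obtain $\frac7{16}|\Delta|_X^2\le2\sqrt k\,|\Delta|_X$, and so $|\Delta|_X\le5\sqrt k$.

Now let $B=I-\Omega$. For an $m\times k$ matrix $U$, let $\mathcal P(U)$ denote any matrix whose $j$th block minimizes
\[
  v\mapsto\tfrac12\|v-(UB)_j\|_X^2+\psi_j(v).
\]
By \eqref{eq:kkt}, $\Delta$ is a valid choice of $\mathcal P(\Delta)$. Monotonicity of $\partial\psi_j$ gives, for any choices,
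\begin{align}\label{eq:contract}
  |\mathcal P(U)-\mathcal P(U')|_X\le|(U-U')B|_X\le\delta|U-U'|_X .
\end{align}
Comparing $v=\mathcal P(U)_j$ with an arbitrary $w\in\R^m$ and using \eqref{eq:psi}, we also get
\begin{align}\label{eq:compare}
  |v|_1\le2|w-(UB)_j|_X^2+6|w|_1+8|v|_X .
\end{align}

\paragraph{\it Step 2. The iterates.}
Let $U^0=0$ and $U^{t+1}=\mathcal P(U^t)$. By \eqref{eq:contract}, $|U^t-\Delta|_X\le5\delta^t\sqrt k$, and hence $|U^t|_X\le10\sqrt k$. Taking $w=0$ in \eqref{eq:compare} and summing over $j$ gives
\begin{align}\label{eq:total}
  |U^t|_1\le Ck\quad(t\ge0),\qquad|\Delta|_1\le Ck .
\end{align}
Put $\beta_t=\sqrt k+\max_j|(U^tB)_j|_1$. Taking $w=(U^tB)_j$ in \eqref{eq:compare} gives $|U_j^{t+1}|_1\le80\beta_t$. The columns of $B$ have Euclidean norm at most $1$. So, by the Cauchy--Schwarz inequality and \eqref{eq:total},
\[
  \beta_{t+1}\le\sqrt k+\Big(\sum_j|U_j^{t+1}|_1^2\Big)^{1/2}\le C_1\sqrt{k\beta_t}
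\]
for a constant $C_1\ge1$ independent of $t$. As $\beta_0=\sqrt k$, induction yields $\beta_{t-1}\le C_1^2k^{1-2^{-t}}$ for all $t\ge1$.

\paragraph{\it Step 3. Conclusion.}
Fix $t\ge1$ and let $r_j=|((U^{t-1}-\Delta)B)_j|_X^2$. Then $\sum_jr_j\le25\delta^{2t}k$. Apply \eqref{eq:compare} with $U=\Delta$, $v=\Delta_j$ and $w=(U^{t-1}B)_j$ to get
\[
  |\Delta_j|_1\le2r_j+40\beta_{t-1}\le\max(4r_j,\,80\beta_{t-1}).
\]
Together with \eqref{eq:total}, this implies
\[
  \sum_j|\Delta_j|_1^2\le16\Big(\sum_jr_j\Big)^2+80\beta_{t-1}|\Delta|_1\le Ck^2\big(\delta^{4t}+k^{-2^{-t}}\big).
\]
By \eqref{eq:iso},
\[
  \|\Delta\|_2^2\le2\lambda^2S\Big(|\Delta|_X^2+\sum_j|\Delta_j|_1^2\Big)\le C\lambda^2Sk^2\big(\delta^{4t}+k^{-2^{-t}}\big).
\]
Choose the largest $t$ with $2^t\le\ln k/(\nu\ln\ln k)$. For large $k$ we have $t\ge1$. Then $k^{-2^{-t}}\le(\ln k)^{-\nu}$ and
\[
  \delta^{4t}=(2^t)^{-\nu}\le\Big(\frac{2\nu\ln\ln k}{\ln k}\Big)^\nu\le C(\ln k)^{1-\nu}.
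\]
This proves part 2). \qed

\section*{Appendix: proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{l:small}]
  There are at least $m/2$ added covariates $h$. The corresponding $\xi_{1h}$ are independent centered Gaussian variables with variances at least $1/2$. For large $m$, each exceeds $2\lambda_0$ in absolute value with probability at least $m^{-1/3}$. By Chebyshev's inequality, with probability at least $0.9$ this happens for at least $m^{2/3}/4$ of them. For these $h$ and any $\lambda\le\lambda_0$, \eqref{eq:kkt} gives $|(Q\Delta)_{1h}|\ge\lambda_0$.

  If $\Omega$ is the precision matrix of the added observations, then $(Q\Delta)_{1h}=\sum_j\Omega_{1j}\Delta_{jh}$, whose square is at most $4\sum_j\Delta_{jh}^2$. Hence $\|\Delta\|_2^2\ge m^{2/3}\lambda_0^2/16\ge k^2S\ln m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:recession}]
  For a finite convex $\rho$, the limit $\rho_\infty$ is its recession function. It is convex and positively homogeneous with values in $(-\infty,\infty]$, and $\rho(x+u)-\rho(x)\le\rho_\infty(u)$ for all $x,u$ \cite[Theorem 8.5]{Rock}. This gives the claim about subgradients. Sign invariance is inherited from $\rho$.

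  Fix $\theta\in\Theta_S$, and choose $R$ with $\Pr\{\|\xi\|_2\le R\}\ge1/2$. For $t\ge1$, the hypothesis at $t\theta$ provides an outcome with $\|\xi\|_2\le R$ and a $\Delta$ with $\|\Delta\|_2\le r$ such that $V=\xi-Q\Delta\in\partial\rho(t\theta+\Delta)$. Since $V$ is bounded uniformly in $t$,
  \[
    2\rho(t\theta/2)\le\rho(t\theta+\Delta)+\rho(-\Delta)\le\rho(0)+\langle V,t\theta+\Delta\rangle+\rho(-\Delta)=O(t).
  \]
  So $\rho_\infty$ is finite on $\Theta_S$, and by subadditivity it is finite everywhere. In particular, $\rho$ is Lipschitz.

  Next fix $d$. Since $\Pr\{\langle\xi,d\rangle\ge0\}\ge1/2$, we may instead choose the outcome so that $\langle\xi,d\rangle\ge0$. Then $\langle V,d\rangle\ge-r\|Qd\|_2$, and
  \[
    \rho(t\theta+td+\Delta)\ge\rho(t\theta+\Delta)-tr\|Qd\|_2 .
  \]
  Dividing by $t$ and letting $t\to\infty$ proves \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:frame}]
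  The Hartley matrix of order $g$ has entries $g^{-1/2}[\cos(2\pi st/g)+\sin(2\pi st/g)]$ for $0\le s,t<g$. It is orthogonal, its first row is constant, and its entries are at most $\sqrt{2/g}$ in absolute value.

  Let $f_l\in\R^{g_n-1}$ be the columns of the Hartley matrix of order $g_n$ with the first row deleted. Then
  \[
    \sum_lf_l=0,\qquad\sum_lf_lf_l\tp=I,\qquad\langle f_l,f_{l'}\rangle=\mathbf1\{l=l'\}-1/g_n .
  \]
  Let $h_a$ be the columns of the Hartley matrix of order $d_n$. Since $(g_n-1)d_n=d_{n-1}$, we may define $y_{(n,a,l)}$ to have coordinates $f_l\otimes h_a$ in the given basis of $V_{n-1}$. These coordinates are at most $2/\sqrt{g_nd_n}\le2/\sqrt{d_{n-1}}$ in absolute value, and the other properties follow from the display.
\end{proof}

\end{document}
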